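# The Limits of Finding an Anisotropic Gaussian Cluster in a Uniform Background

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Barbu showed that a loss supported on a round ball extracts isotropic Gaussian clusters from a dominant uniform background. Their guarantee needs more than $\sqrt n$ of the $n$ observations in each cluster. We study how far it extends to a smaller cluster with an unknown covariance $\Sigma$ of bounded condition number, in dimension $d\asymp\log n$. The determinant of $\Sigma$ decides whether exact clustering is possible. Its cost is governed by an explicit size $m^*$, at which the cluster becomes visible in a round ball. Above $m^*$ we give a polynomial-time algorithm. Below $m^*$, time $n^{O(\log n)}$ suffices, but statistical query algorithms need $n^{\Omega(\log n)}$ queries and all statistics of order $c\log n$ fail. For small clusters, this threshold is set by the arithmetic mean of the eigenvalues of $\Sigma$, while the information threshold is set by their geometric mean. The gap between them opens at every condition number greater than one.

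## 1 Introduction

In object detection, a few image patches show an object (the *positives*) and the rest are clutter (the *negatives*). Liu and Barbu [1] model such data as a Gaussian mixture with a uniform background (GMMUB). Their algorithm, CRLM, centers a truncated quadratic loss at each observation and returns the ball with the smallest loss.

Let the background fill a ball of radius $D\sqrt d$, and put $s=Dn^{-1/d}$. Theorem 1 of [1], with its recommended loss, applies to a cluster $\mathcal N(\mu,\sigma^2I_d)$ when $s>8\sigma$ and the expected cluster size $m$ is at least of order $\sqrt{n\log n}$. Corollary 2 of [1] singles out dimensions of order $\log n$. The authors list isotropy among their basic assumptions and leave more general cases to future work.

The condition on $s$ compares volumes, so one might expect it to extend to any covariance, with $\sigma^2$ replaced by $(\det\Sigma)^{1/d}$. This is true statistically. We prove that two broad classes of efficient methods cannot achieve it: unless a round ball already reveals the cluster, they cannot make use of its shape.

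Our results are as follows.

- We identify a critical size $m^*$, an explicit function of $s$ and the spectrum of $\Sigma$. If $m\le n^{-\epsilon}m^*$, a method that evaluates bounded losses to within sampling error needs $n^{\Omega(\log n)}$ evaluations. This holds even if it knows $\mu$, the spectrum and $c\log n$ labelled observations (Theorem 3). Sums of functions of $c\log n$ observations cannot even detect the cluster (Theorem 4).
- Matching algorithms exist. Above the information threshold, exact clustering takes time $n^{O(\log n)}$ (Theorem 1), and polynomial time if $m\ge n^{\epsilon}m^*$ (Theorem 2).
- For $m=n^{o(1)}$, the two thresholds are $s^2=(\det\Sigma)^{1/d}$ and $s^2=\operatorname{tr}\Sigma/d$ (Corollary 1).
- Either isotropy or the cluster size $\sqrt n$ can be dropped from [1]. For the methods above, they cannot both be dropped (Corollary 2).

The lower bounds use no unproved conjecture. They concern the two stated classes of methods, not all polynomial-time algorithms.

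## 2 Related Work

Zhou, Gallivan and Barbu [2] made CRLM scalable, for isotropic clusters and Gaussian outliers. Arias-Castro [3] analyzed clustering by pairwise distances among outliers in fixed dimension.

Searching for a small ellipsoid that holds many points goes back to Rousseeuw [4]. Hardt and Moitra [5] proved worst-case hardness for flat ellipsoids under the small set expansion conjecture. The closest work on ellipsoids of bounded condition number is by Gao, Shan, Srinivas and Vijayaraghavan [6]. They give a volume approximation algorithm, and hardness under the same conjecture for large condition numbers. Their inputs are worst-case, and their ellipsoid covers most of the data. Our inputs follow the GMMUB exactly, and our hard clusters are rare. We locate the threshold for every spectrum of bounded condition number.

We use the query oracle of Feldman et al. [7]. Kannan and Vempala [8] used it for planted matrix entries of larger variance. The query lower bounds for Gaussian mixtures in [9, 10] use many components that jointly match moments. Carpentier and Verzelen [11] prove low-degree bounds for many isotropic clusters. A single Gaussian suffices here. Our second class of methods is the class of low coordinate degree functions [12], and we condition on a good event as in [13].

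The main tool is Proposition 3. It is related to the factorization of low-rank spherical integrals [14], and to the sampling of a fixed set by a random subspace [15]. Its proof conditions a Haar matrix on a few of its values, a device familiar from [16]. Gaussian reweighting of moments appears in [17].

| Result | Covariance | Condition on $s$ | Cluster size | Cost |
|---|---|---|---|---|
| CRLM [1] | $\sigma^2I_d$ | $s>8\sigma$ | $m\gtrsim\sqrt{n\log n}$ | $O(n^2d)$ |
| Theorem 1 | general | C1 (sharp) | $m\ge d^5$ | $n^{O(\log n)}$ |
| Theorem 2 | general | C1 | $m\ge n^{\epsilon}m^*$ | $n^{O(1)}$ |
| Theorem 3 | general | even under C1 | $m\le n^{-\epsilon}m^*$ | $n^{\Omega(\log n)}$ queries |

*Table 1: Exact clustering of one Gaussian in a uniform background. C1 is stated in Section 4.2.*

## 3 Formulation and Algorithm

We observe independent points $x_1,\dots,x_n\in\mathbb R^d$ with law
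$$P=\tfrac mn\,\gamma+\left(1-\tfrac mn\right)u,$$
where $\gamma=\mathcal N(\mu,\Sigma)$ and $u$ is uniform on $\mathcal B=\{\|x\|\le D\sqrt d\}$. The eigenvalues $\lambda_1,\dots,\lambda_d$ of $\Sigma$ lie in $[1/\kappa,1]$. *Exact clustering* means returning precisely the observations drawn from $\gamma$. Our algorithms do not know $\mu$, $\Sigma$ or $m$.

### 3.1 Round Windows

A ball of radius $\sqrt{gd}$ inside $\mathcal B$ holds about $(g/s^2)^{d/2}$ negatives. If it is centered at $\mu$, Chernoff's inequality bounds its $\gamma$-mass by $e^{-dI(g)}$, where
$$I(g)=\max_{\theta\ge0}\Big\{\frac1{2d}\sum_{i=1}^d\log(1+\theta\lambda_i)-\frac{\theta g}2\Big\}.\tag{1}$$
For the cluster to be noticed, the expected number of positives in the ball should exceed both $1$ and the standard deviation of the number of negatives. This motivates the definition
$$m^*=\min_{g\ge s^2}\;e^{dI(g)}\,(g/s^2)^{d/4}.\tag{2}$$

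### 3.2 Finding the Cluster from a List of Candidates

For $a\in\mathbb R^d$ and $S\succ0$, let
$$\mathcal E(a,S)=\Big\{x:(x-a)^TS^{-1}(x-a)\le\frac{s^2d}{(1+\epsilon)^{1/2}(\det S)^{1/d}}\Big\}.$$
All these ellipsoids have volume $(1+\epsilon)^{-d/4}|\mathcal B|/n$. The second step below adapts the one-step mean shift of [1].

**Algorithm 1 (Selection).** The input is the sample and a list of pairs $(a,S)$.

1. Choose the pair whose ellipsoid contains the most observations.
2. Compute the mean $\hat\mu$ and covariance $\hat\Sigma$ of those observations.
3. Return the observations in $\mathcal E(\hat\mu,\hat\Sigma)$.

### 3.3 Finding Candidates with Round Windows

Let $\Phi(y)=\binom1y\binom1y^T$, and let $\delta>0$ be a small constant.

**Algorithm 2 (Reweighted moments).** Perform steps 1–3 for every $a\in\delta\mathbb Z^d\cap\mathcal B$ and all multiples $\theta\in[0,\kappa]$ and $g\in(0,1]$ of $1/d$.

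1. Put $w(y)=e^{-\theta(\|y\|^2-gd)/2}\,\mathbf 1\{|\|y\|^2-gd|\le\delta d\}$.
2. Compute
$$M=\begin{pmatrix}M_0&M_1^T\\M_1&M_2\end{pmatrix}=\sum_{i=1}^n(w\Phi)(x_i-a)-\frac n{|\mathcal B|}\int_{\mathbb R^d}w\Phi .$$
3. Put $V=M_2/M_0-M_1M_1^T/M_0^2$. If $S=(V^{-1}-\theta I_d)^{-1}$ exists and is positive definite, add $(a,S)$ to the list.

Then run Algorithm 1 on the list.

## 4 Main Results

### 4.1 Notations

- $\sigma_{\rm tr}^2=\operatorname{tr}\Sigma/d$ and $\sigma_{\det}^2=(\det\Sigma)^{1/d}$.
- $J(x)=(x-1-\log x)/2$, and $G_m\ge1$ solves $dJ(G_m)=\log m$.
- $g^*$ is a minimizer in (2).
- $\omega_d$ is the volume of the unit ball, and $\|\cdot\|$ is the Euclidean or operator norm.
- For $q:\mathbb R^d\to[0,1]$, we write $\gamma(q)$, $u(q)$, $P(q)$ for its expectations, and $N(q)=n\int q/|\mathcal B|$.
- A pair $(a,S)$ is *$\delta$-accurate* if $\|a-\mu\|\le\delta\sqrt d$ and $\|S-\Sigma\|\le\delta$.

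We fix $K,\kappa\ge1$ and $\epsilon\in(0,1/2)$ and let $d\to\infty$. All other constants, including $\delta$, depend only on these three. "With high probability" means with probability $1-o(1)$. Time counts operations on real numbers.

### 4.2 Assumptions

**A1: Large $D$.** $\|\mu\|+2\sqrt d+2\sqrt{\log n}\le D\sqrt d$, and $D\le K$.

**A2: Bounded Condition Number.** $\kappa^{-1}I_d\preceq\Sigma\preceq I_d$.

**A3: Sizes.** $d\le K\log n$ and $d^5\le m\le n/2$.

These are in force throughout. They give $D\ge2$ and $d/K\le\log n\le K^2d/4$. Gaussian concentration, and the choice $g=\max(s^2,\sigma_{\rm tr}^2)$ in (2), give
$$\gamma(\mathcal B^c)\le n^{-2},\qquad m^*\le\max\{1,\,2^{-d/2}\sqrt n\}.\tag{3}$$
The following condition is assumed only where stated.

**C1: Volume Condition.** $s^2\ge(1+\epsilon)\,G_m\,\sigma_{\det}^2$.

### 4.3 Theoretical Guarantees

We first show that C1 is the information threshold. The propositions and lemmas are proved in the Appendix.

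**Proposition 1.** *Under C1 there is a constant $\delta_0>0$ such that, with high probability, Algorithm 1 clusters exactly for every list that contains a $\delta_0$-accurate pair. The list may depend on the data.*

**Theorem 1.** *(a) If $s^2\le(1-\epsilon)G_m\sigma_{\det}^2$, every method fails to cluster exactly with high probability, even if it knows all the parameters.*

*(b) Under C1, exact clustering is achieved with high probability in time $n^{O(\log n)}$.*

*Proof.* (a) With known parameters, the labels are independent given the data. The best success probability is therefore $(1-e_0)^n$, where $e_0$ is the integral of the minimum of the two weighted densities. We show that $ne_0\to\infty$.

Let $G\ge1$ solve $dJ(G)=\log(m/d)$, and let $A=\{x:(x-\mu)^T\Sigma^{-1}(x-\mu)\le Gd\}$. Lemma 2 gives $J(G_m/G)\le(\log d)/d$, so $G/G_m\to1$. It also gives $\sqrt{Gd}\le\sqrt d+\sqrt{2\log n}$, so $A\subset\mathcal B$. Hence
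$$ne_0\ge\min\Big\{m(2\pi\sigma_{\det}^2)^{-d/2}e^{-Gd/2}|A|,\ \frac{n|A|}{2|\mathcal B|}\Big\}.$$
By Stirling's formula, the first term is asymptotic to $me^{-dJ(G)}/\sqrt{\pi d}=\sqrt{d/\pi}$. The second equals $\frac12(G\sigma_{\det}^2/s^2)^{d/2}$. Both diverge.

(b) List all pairs with $a\in\delta\mathbb Z^d\cap\mathcal B$ and with $S\succ0$ having entries in $(\delta/\sqrt d)\mathbb Z$ and $\|S\|_F\le2\sqrt d$. A ball of radius $O(\sqrt k)$ contains $e^{O(k)}$ points of $\mathbb Z^k$, so the list has length $e^{O(d^2)}=n^{O(\log n)}$.

Round the entries of $\Sigma$ on and above the diagonal to neighboring grid values, independently and without bias. The symmetric error matrix has Frobenius norm at most $\delta\sqrt d$. With positive probability its operator norm is at most an absolute constant times $\delta$ [19, Corollary 4.4.8]. For small $\delta$ the list thus contains a $\delta_0$-accurate pair, and Proposition 1 applies. ∎

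When a round window sees the cluster, a much shorter list is enough.

**Proposition 2.** *Assume C1 and either (i) $m\ge n^{\epsilon}m^*$ or (ii) $s^2\ge(1+\epsilon)\sigma_{\rm tr}^2$. For every sufficiently small constant $\delta$, the list built by Algorithm 2 contains a $\delta$-accurate pair with high probability.*

**Theorem 2.** *Under the hypotheses of Proposition 2, Algorithm 2 clusters exactly with high probability, in time $n^{O(1)}$.*

*Proof.* Take $\delta\le\delta_0$ and combine Propositions 1 and 2. There are $e^{O(d)}=n^{O(1)}$ triples $(a,\theta,g)$. The integral in step 2 is a diagonal matrix determined by two one-dimensional integrals. Riemann sums with $e^{O(d)}$ nodes give $M$ to within $e^{-d}$, which is negligible in the proof of Proposition 2. ∎

### 4.4 Computational Complexity

We now prove the lower bounds. Fix $\mu$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and let $\Sigma=U\Lambda U^T$, where $U$ is a Haar orthogonal matrix. Note that $m^*$ does not depend on $U$. Given $U$, let $y_1,y_2,\dots$ be independent draws from $\gamma$.

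The next proposition says that, even after several positives have been seen, no set catches the next positive much more often than the bound of Section 3.1 allows for a ball.

**Proposition 3.** *There is $\tau\in[0,1/2]$, depending only on $s$ and $\Lambda$, with the following property. For $0\le j\le d/4$, the conditional density $h$ of $y_{j+1}$ given $y_1,\dots,y_j$ almost surely satisfies*
$$\int qh\le\frac{2(5\kappa)^{j/2}}{m^*}\,N(q)^\tau\qquad\text{for all integrable }q:\mathbb R^d\to[0,1].$$

Put
$$c_0=\min\Big\{\frac{\epsilon}{8\log(5\kappa)},\frac1{2K^2}\Big\},\qquad t=\lfloor c_0\log n\rfloor .$$
Then $2t\le d/4$, and $2(5\kappa)^t\le n^{\epsilon/4}$ for large $d$. So if $m\le n^{-\epsilon}m^*$,
$$m\int qh\le n^{-3\epsilon/4}N(q)^\tau\qquad(0\le j\le2t).\tag{4}$$

**Query algorithms.** A *query algorithm with $j$ anchors* knows every parameter except $U$. It may be randomized and has unlimited computing power. It works in three stages.

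1. It receives $j$ observations with their labels. These *anchors* are chosen by a helper who sees the sample, all labels and $U$.
2. It adaptively submits functions $q:\mathbb R^d\to[0,1]$. A *valid answer* is any number within $\max\{1,\sqrt{nP(q)(1-P(q))}\}$ of $nP(q)$. This is the oracle VSTAT$(n)$ of [7], scaled by $n$.
3. It outputs a set $C$ and declares the points in $C$ positive.

CRLM is such an algorithm, since the helper can supply the minimizer of its loss as one anchor. Mean shift, EM and moment methods, with restarts, also fit once their bounded sample averages are replaced by oracle answers. We score $C$ by the F-measure, as in [1], computed from expected counts:
$$F(C)=\frac{2m\gamma(C)}{m+m\gamma(C)+(n-m)u(C)}.$$

**Theorem 3.** *Let $m\le n^{-\epsilon}m^*$ and $c=\epsilon c_0/10$. Consider a query algorithm with $j\le c\log n$ anchors and at most $n^{c\log n}$ queries. With high probability, for every choice of anchors, the pure-background answers $nu(q)$ are valid for all its queries. On receiving them, it outputs a set $C$ that does not cluster the sample exactly and has $F(C)\le4n^{-\epsilon/2}$.*

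*Proof.* Put $\eta=n^{-\epsilon/2}$. For a function $q$, write $N=nu(q)=N(q\mathbf 1_{\mathcal B})$. Call $q$ *revealing* if
$$m\gamma(q\mathbf 1_{\mathcal B})>\eta\max(1,\sqrt N).$$

Fix the indices of the anchors. The anchors and their labels can then be generated from $y_1,\dots,y_j$ and independent randomness. Suppose $q$ depends only on these and on the algorithm's random seed. Conditionally on all of them,
$$\mathbb E\big[\gamma(q\mathbf 1_{\mathcal B})^t\big]=\mathbb E\prod_{i=1}^t(q\mathbf 1_{\mathcal B})(y_{j+i})\le\Big(\frac{n^{-3\epsilon/4}\max(1,\sqrt N)}m\Big)^t,$$
by $t$ successive uses of (4). By Markov's inequality, $q$ is revealing with probability at most $n^{-\epsilon t/4}$.

Run the algorithm with the answers $nu(q)$. Each query $q$, its complement $1-q$, and the output $\mathbf 1_C$ are functions of the kind just considered. Take a union bound over these functions and over the at most $n^j$ choices of indices. The probability that any of them is revealing is at most
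$$3n^{2c\log n}\,n^{-\epsilon t/4}=o(1).$$
Outside this event, (3) shows that each of them satisfies
$$m\gamma(q)\le2\eta\max(1,\sqrt N).\tag{5}$$

We check that the answers are valid. Validity is unchanged when $q$ is replaced by $1-q$, so assume $u(q)\le1/2$. By (3), $m\le\eta\sqrt n$, and hence $mu(q)\le\eta\sqrt N$. For large $d$, the error of the answer is therefore
$$\Delta=m|\gamma(q)-u(q)|\le\tfrac14\max(1,\sqrt N).$$
If $N\le16$, then $\Delta\le1$. Otherwise $\Delta\le N/16$, and
$$nP(q)(1-P(q))\ge\tfrac{15}{16}\cdot\tfrac{15}{32}\,N\ge\Delta^2 .$$
The answer is valid in both cases.

Applying (5) to $\mathbf 1_C$ gives $F(C)\le4\eta\max(1,\sqrt N)/(1+N/2)\le4\eta$. It also shows that the probability $e_C$ that $C$ mislabels a new observation satisfies
$$ne_C\ge m-2\eta\max(1,\sqrt N)+N/2\ge m-1.$$
For fixed anchor indices, the other observations are independent of $C$ given $U$. So the probability that $C$ satisfies (5) and labels them all correctly is at most $e^{-m/2}$. Finally, $n^je^{-m/2}=o(1)$, because $j\log n=O(d^2)$ and $m\ge d^5$. ∎

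**Statistics of low order.** The second lower bound concerns the actual sample and involves no oracle. A *statistic of order $t$* is a sum of functions that each depend on at most $t$ observations. For example, a bin of the histogram of pairwise distances has order two. Let $P_0=u^{\otimes n}$, and let $P_1$ be the law of the GMMUB sample averaged over $U$. The summands are assumed square-integrable under both laws.

**Theorem 4.** *Let $m\le n^{-\epsilon}m^*$. For large $d$, every statistic $f$ of order $t=\lfloor c_0\log n\rfloor$ satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le n^{-\epsilon/4}\big(\operatorname{sd}_0f+\operatorname{sd}_1f\big).$$

*Proof.* Let $h_l$ be the joint density of $y_1,\dots,y_l$. Put $\Psi_l=(m|\mathcal B|/n)^lh_l$ and $p=1/(1-\tau)\in[1,2]$. Lemma 3 gives
$$\int\Psi_l^p\,du^{\otimes l}\le(H/n)^l\quad(l\le t),\qquad H=O(d)\,n^{-3\epsilon/4}.\tag{6}$$
Let $\mathcal G$ be the event that all positives lie in $\mathcal B$ and that $\Psi_l\le1$ on every set of $l\le t$ positives. Since $\Psi\mathbf 1\{\Psi>1\}\le\Psi^p$,
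$$P_1(\mathcal G^c)\le\rho:=\frac1n+\sum_{l=1}^t\binom nl(H/n)^l=O(d)\,n^{-3\epsilon/4}.$$

Assume $\mathbb E_0f=0$. On $\mathcal B^n$, the Hoeffding decomposition under $P_0$ writes $f=\sum_{1\le|T|\le t}f_T$. The terms are orthogonal. Each $f_T$ depends only on $(x_i)_{i\in T}$ and has $u$-mean zero in each of these variables.

The event $\mathcal G$ depends only on the labels and the positives. Hence any labelling that puts a negative in $T$ contributes zero to $\mathbb E_1[f_T\mathbf 1_{\mathcal G}]$. With $l=|T|$, it follows that
$$|\mathbb E_1[f_T\mathbf 1_{\mathcal G}]|\le\int|f_T|\,\Psi_l\mathbf 1\{\Psi_l\le1\}\,du^{\otimes l}\le(\mathbb E_0f_T^2)^{1/2}(H/n)^{l/2},$$
where we used $\Psi^2\mathbf 1\{\Psi\le1\}\le\Psi^p$.

Summing over $T$ with the Cauchy–Schwarz inequality gives $|\mathbb E_1[f\mathbf 1_{\mathcal G}]|\le\sqrt\rho\,\operatorname{sd}_0f$. Also, $|\mathbb E_1[f\mathbf 1_{\mathcal G^c}]|\le\sqrt\rho\,(\operatorname{sd}_1f+|\mathbb E_1f|)$. Add these two bounds and use $\sqrt\rho/(1-\sqrt\rho)\le n^{-\epsilon/4}$. ∎

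## 5 Examples

Call a sequence of instances *hard* if, for some fixed $\epsilon>0$, it satisfies both C1 and $m\le n^{-\epsilon}m^*$. Hard instances can be clustered exactly in time $n^{O(\log n)}$, and Theorems 3 and 4 apply to them.

**Corollary 1.** *Let $m=n^{o(1)}$.*

*(a) If $s^2\le(1-\epsilon)\sigma_{\det}^2$, exact clustering is impossible.*

*(b) If $(1+\epsilon)\sigma_{\det}^2\le s^2\le(1-\epsilon)\sigma_{\rm tr}^2$, the instances are hard.*

*(c) If $s^2\ge(1+\epsilon)\sigma_{\rm tr}^2$, exact clustering takes polynomial time.*

*Proof.* Here $G_m\to1$, so C1 holds with $\epsilon/2$ in (b) and (c). Parts (a) and (c) follow from Theorems 1 and 2.

For (b) it suffices to show $m^*=e^{\Omega(d)}$. If $g\ge(1+\epsilon/2)s^2$, the second factor in (2) is $e^{\Omega(d)}$. Otherwise $g\le(1-\epsilon/2)\sigma_{\rm tr}^2$. Taking $\theta=\sigma_{\rm tr}^2-g$ in (1) and using $\log(1+x)\ge x-x^2/2$ gives
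$$I(g)\ge(\sigma_{\rm tr}^2-g)^2/4\ge\epsilon^2/(16\kappa^2).\qquad∎$$

Case (b) occurs for every $\kappa>1$ and small enough $\epsilon$. Let half the eigenvalues be $1$ and half be $1/\kappa$, and fix $s^2$ strictly between the two means. Take $\mu=0$, $m=d^5$, $n=\lfloor e^{\alpha d}\rfloor$ and $D=sn^{1/d}$. Then A1–A3 hold when $\alpha$ is a large constant.

For a numerical instance, take this spectrum with $\kappa=4$, and let $D=5$ and $n=\lfloor\nu^{d/2}\rfloor$ with $1<\nu\le90$. Exact clustering takes polynomial time for $\nu<40$, is hard for $40<\nu<50$, and is impossible for $\nu>50$.

**Corollary 2.** *Under C1, exact clustering takes polynomial time if $\Sigma$ is isotropic or if $m\ge\sqrt n$. However, for every $\beta\in(0,1/2)$ and every constant $L>1$, there are $K,\kappa$ and hard instances with $m=n^\beta$ and $s^2\ge LG_m\sigma_{\det}^2$.*

*Proof.* For isotropic $\Sigma$, C1 implies hypothesis (ii) of Proposition 2. For $m\ge\sqrt n$, (3) implies hypothesis (i), after decreasing $\epsilon$ if necessary. Theorem 2 gives the first claim.

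For the second, use the same two-valued spectrum, with $\mu=0$, $n=\lfloor e^{\alpha d}\rfloor$ and $D=2+2\sqrt\alpha$. Taking $\theta=1/(2g)$ in (1) and keeping only the eigenvalues equal to $1$ gives $I(g)\ge-\frac14\log(2eg)$. Hence, for every $\kappa$,
$$m^*\ge(2es^2)^{-d/4}=\sqrt n\,(2eD^2)^{-d/4}.$$
Choose $\alpha$ so large that $\log(2eD^2)/(4\alpha)<1/2-\beta$. Then $m^*/m=n^{\Omega(1)}$. Now $s\ge De^{-\alpha}$, and $G_m$ is bounded by Lemma 2. Since $\sigma_{\det}^2=\kappa^{-1/2}$, a large constant $\kappa$ completes the construction. ∎

Liu and Barbu also propose marking a cluster of interest with one labelled example. On hard instances, query algorithms need logarithmically many.

**Corollary 3.** *On hard instances, a query algorithm given $c\log n$ labelled positives still needs $n^{\Omega(\log n)}$ queries. For a large constant $c'$, having $c'\log n$ randomly chosen labelled positives permits exact clustering in time $O(nd^2)$.*

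*Proof.* The first claim is part of Theorem 3. The sample mean and covariance of $k\ge d$ independent draws from $\gamma$ are $O(\sqrt{d/k})$-accurate with high probability [19, Theorem 4.6.1]. Apply Proposition 1 to the list consisting of this one pair. ∎

## 6 Conclusion and Future Work

The round window of [1] is more than a convenience for isotropic data. For query algorithms and low-order statistics, no other shape lowers the size at which a cluster can be found by more than a factor $n^{o(1)}$. Once a round window sees the cluster, its shape can be learned, and exact clustering reaches the information threshold.

We have treated one cluster, which is enough for the lower bounds. Algorithm 2 locates the threshold, but the exponent in its running time is large and we make no practical claim for it. We leave open the exact constant in the exponent of $n^{\Theta(\log n)}$, and whether hardness at $m^*$ follows for all algorithms from a standard average-case assumption.

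## Appendix A: Proofs

**Lemma 1.** *Let $\theta(g)$ be the maximizer in (1), and put $\varphi(g)=g\theta(g)$.*

*(a) For $g\ge\sigma_{\rm tr}^2$, we have $\theta(g)=I(g)=0$. For $g\le\sigma_{\rm tr}^2$, $\theta(g)$ solves $\frac1d\sum_i\lambda_i/(1+\theta\lambda_i)=g$.*

*(b) The function $\varphi$ is continuous and nonincreasing, $1-\kappa g\le\varphi(g)\le1$, and $gI'(g)=-\varphi(g)/2$.*

*(c) The number $\tau=\varphi(g^*)$ lies in $[0,1/2]$, and $e^{-dI(g)}\le(g/s^2)^{\tau d/2}/m^*$ for all $g>0$.*

*Proof.* Part (a) follows by differentiating the strictly concave function of $\theta$ in (1). In particular, $\theta(g)$ is continuous and nonincreasing, and $I'(g)=-\theta(g)/2$. For $g\le\sigma_{\rm tr}^2$ and $\theta=\theta(g)$,
$$\varphi(g)=1-\frac1d\sum_i\frac1{1+\theta\lambda_i},\qquad\frac1d\sum_i\frac1{1+\theta\lambda_i}\le\kappa g .$$
For larger $g$ we have $\varphi(g)=0\ge1-\kappa g$. This proves (b).

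The derivative of $I(g)+\frac14\log g$ with respect to $\log g$ is $\frac14-\frac12\varphi(g)$. Hence $\tau\le1/2$, with equality unless $g^*=s^2$. In either case $e^{-dI(g^*)}=(g^*/s^2)^{\tau d/2}/m^*$. By (b), $I$ is convex in $\log g$, so $I(g)\ge I(g^*)-\frac\tau2\log(g/g^*)$. This gives (c). ∎

**Lemma 2.** *For $x,y\ge1$, we have $J(xy)\ge J(x)+J(y)$, $J(x)\ge(\sqrt x-1)^2/2$, and $\Pr(\chi_d^2>xd)\le e^{-dJ(x)}$.*

*Proof.* The first two claims are equivalent to $(x-1)(y-1)\ge0$ and $\log\sqrt x\le\sqrt x-1$. The third is Chernoff's inequality. ∎

**Proof of Proposition 1.** Put $R^2=s^2d/\sigma_{\det}^2$, so that $R^2\ge(1+\epsilon)G_md$. Let $A^-$ and $A^+$ be the sets where $(x-\mu)^T\Sigma^{-1}(x-\mu)$ is at most $(1+\epsilon)^{-3/4}R^2$ and $(1+\epsilon)^{-1/4}R^2$, respectively.

A $\delta_0$-accurate pair satisfies $(1-\kappa\delta_0)\Sigma\preceq S\preceq(1+\kappa\delta_0)\Sigma$ and $\|\Sigma^{-1/2}(a-\mu)\|\le\sqrt\kappa\,\delta_0R$. For a small constant $\delta_0$, this implies
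$$A^-\subset\mathcal E(a,S)\subset A^+.\tag{7}$$

The following three events hold with high probability.

*First, all positives lie in $A^-\cap\mathcal B$ and no negative lies in $A^+$.* By Lemma 2, the expected number of positives outside $A^-$ is at most $e^{-dJ((1+\epsilon)^{1/4})}$. For $\mathcal B$, use (3). The expected number of negatives in $A^+$ is at most $(1+\epsilon)^{-d/8}$.

*Second, there are at least $m/2$ positives, and their mean and covariance are $(\delta_0/2)$-accurate.* This follows from Chebyshev's inequality, since the mean squared errors in the Euclidean and Frobenius norms are $O(d^2/m)$.

*Third, every ellipsoid of volume at most $|\mathcal B|/n$ contains fewer than $2d^3$ negatives.* By John's theorem [18], the minimum-volume ellipsoid containing a finite, affinely spanning set is also that of a subset of at most $d_1=d(d+3)/2$ points. A violation therefore gives $d_1$ negatives whose minimum-volume ellipsoid has volume at most $|\mathcal B|/n$ and contains $d^3$ further negatives. This has probability at most
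$$n^{d_1}\binom n{d^3}n^{-d^3}\le\frac{n^{d_1}}{(d^3)!}=o(1),$$
because $d_1\log n=O(d^3)$.

Suppose all three events hold. By (7), some ellipsoid on the list contains all the positives. The selected ellipsoid contains at least as many observations, and fewer than $2d^3$ of them are negatives. Its contents thus differ from the set of positives in at most $4d^3$ points.

All observations have norm $O(\sqrt d)$. So $\hat\mu$ and $\hat\Sigma$ differ from the mean and covariance of the positives by $O(d^4/m)=O(1/d)$. Hence $(\hat\mu,\hat\Sigma)$ is $\delta_0$-accurate, and (7) shows that the output is exact. ∎

**Proof of Proposition 2.** Put $g_0=\min(g^*,\sigma_{\rm tr}^2)$, so that $I(g_0)=I(g^*)$. By C1, $g_0\in[1/\kappa,1]$, and so $\theta(g_0)\le\kappa$. Round $g_0$ and $\theta(g_0)$ down to grid values $g$ and $\theta$. Choose a grid point $a$ such that $v=\mu-a$ has $\|v\|\le\delta\sqrt d/2$. We analyze this triple.

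Functions of $y$ are evaluated at $y=x-a$. By A1, the shell on which $w\ne0$ lies inside $\mathcal B$. On this shell, $w\le e^{\kappa\delta d/2}$ and $\|\Phi\|_F\le3d$. Its $u$-measure is at most
$$b=\big((g_0+\delta)/D^2\big)^{d/2}\le(g_0/D^2)^{d/2}e^{\kappa\delta d/2}.$$

*The mean of $M$.* Completing the square shows that $e^{-\theta(\|y\|^2-gd)/2}$ times the density of $\mathcal N(v,\Sigma)$ equals $Z$ times the density of $\mathcal N(\tilde v,\tilde\Sigma)$, where
$$\tilde\Sigma=(\Sigma^{-1}+\theta I_d)^{-1},\qquad\tilde v=(I_d+\theta\Sigma)^{-1}v,\qquad Z=\frac{e^{\theta gd/2-\theta v^T\tilde v/2}}{\det(I_d+\theta\Sigma)^{1/2}}.$$
Rounding changes $\log Z$ and $\operatorname{tr}\tilde\Sigma$ by $O(1)$. Thus, for large $d$,
$$Z\ge e^{-dI(g_0)-\kappa\delta d},\qquad\operatorname{tr}\tilde\Sigma=gd+O(1),\qquad\|\tilde v\|^2\le\delta d/4 .$$

By Gaussian concentration of the norm, the shell has probability $1-e^{-\Omega(d)}$ under $\mathcal N(\tilde v,\tilde\Sigma)$. Let $\tilde M$ be the mean of $\Phi$ under this law. The Cauchy–Schwarz inequality gives $\|Z^{-1}\int w\Phi\,d\gamma-\tilde M\|_F=e^{-\Omega(d)}$.

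Now $\mathbb EM=m\int w\Phi\,d\gamma-m\int w\Phi\,du$. Lemma 1 gives $I(g_0)\le\frac12\log(1/g_0)$, and $D\ge2$. Therefore
$$Z^{-1}\Big\|\int w\Phi\,du\Big\|_F\le3d\,e^{2\kappa\delta d}\,2^{-d}.$$
For small $\delta$, we conclude that $\|\mathbb EM/(mZ)-\tilde M\|_F=e^{-\Omega(d)}$.

*The variance of $M$.* By independence,
$$\frac{\mathbb E\|M-\mathbb EM\|_F^2}{(mZ)^2}\le9d^2\Big(\frac{\|w\|_\infty}{mZ}+\frac{\|w\|_\infty^2\,nb}{(mZ)^2}\Big).\tag{8}$$
In case (i), $mZ\ge n^\epsilon(g^*/s^2)^{d/4}e^{-\kappa\delta d}$ and $nb\le(g^*/s^2)^{d/2}e^{\kappa\delta d/2}$. So (8) is at most $18d^2n^{-\epsilon}e^{4\kappa\delta d}$, which is $e^{-\Omega(d)}$ for small $\delta$.

In case (ii), $g_0=\sigma_{\rm tr}^2$, $\theta=0$ and $Z=\|w\|_\infty=1$. Also $nb\le1$ when $\delta\le\epsilon/\kappa$. So (8) is at most $18d^2/m\le18d^{-3}$.

*The estimate $S$.* In both cases $mZ\ge1$, and with high probability $\|M/(mZ)-\tilde M\|_F\le d^{-5/4}$. The blocks of $\tilde M$ are $1$, $\tilde v$ and $\tilde\Sigma+\tilde v\tilde v^T$, with $\|\tilde v\|^2\le d$. Hence $\|V-\tilde\Sigma\|=O(d^{-1/4})$. The eigenvalues of $\tilde\Sigma$ and $\Sigma$ lie in $[1/(2\kappa),1]$, so the two inversions in step 3 give $\|S-\Sigma\|=O(d^{-1/4})$. ∎

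**Proof of Proposition 3.** Take $\tau$ from Lemma 1. Write $y_i=\mu+Uz_i$, where the $z_i\sim\mathcal N(0,\Lambda)$ are independent of each other and of $U$. It suffices to prove the bound conditionally on $(z_i,y_i)_{i\le j}$, because $h$ is a mixture of the resulting conditional densities.

This conditioning fixes $U$ on the $j$-dimensional space $W=\operatorname{span}(z_1,\dots,z_j)$. By invariance of Haar measure, $U$ then has the law of $U_0O$. Here $U_0$ is a fixed orthogonal matrix, and $O$ is the identity on $W$ and Haar distributed on $W^\perp$. Write $z_{j+1}=(\xi,\zeta)\in W\oplus W^\perp$. After a rigid motion, which preserves $\int q$, we have $y_{j+1}=(\xi,O\zeta)$.

We may assume $\int q>0$. Define $g$ and $r$ by $N(q)=(g/s^2)^{d/2}$ and $r^2=gd$, so that $\int q=\omega_dr^d$. Put $p_r=\Pr(\|\zeta\|\le r)$. We split the expectation of $q$ along the cylinder $\|\zeta\|\le r$.

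*Inside the cylinder.* The contribution is at most $p_r$. The covariance $\Lambda'$ of $\zeta$ is the $W^\perp$ block of $\Lambda$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks, so
$$\det(I_d+\theta\Lambda)\le(1+\theta)^j\det(I_{d-j}+\theta\Lambda').$$
Chernoff's inequality with $\theta=\theta(g)\le1/g$ now gives
$$p_r\le e^{\theta gd/2}\det(I_{d-j}+\theta\Lambda')^{-1/2}\le(1+1/g)^{j/2}e^{-dI(g)}.$$

*Outside the cylinder.* Given $\zeta$, the vector $\xi$ is Gaussian, and its precision matrix is the $W$ block of $\Lambda^{-1}$. Its conditional density is therefore at most $(\kappa/2\pi)^{j/2}$. Let $\bar f(\varrho)$ be the average of the density of $\zeta$ over the sphere of radius $\varrho$ in $W^\perp$. Averaging over $O$, the density of $(\xi,O\zeta)$ at a point $(x',x'')$ is at most $(\kappa/2\pi)^{j/2}\bar f(\|x''\|)$.

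A centered Gaussian density decreases along rays, so $\bar f$ is nonincreasing. Thus $\bar f(\varrho)\le p_r/(\omega_{d-j}r^{d-j})$ for $\varrho\ge r$. Also,
$$\frac{\omega_l}{\omega_{l-1}}=\int_{-\pi/2}^{\pi/2}\cos^lx\,dx\le\sqrt{2\pi/l},$$
which gives $\omega_d/\omega_{d-j}\le(4\pi/d)^{j/2}$. The contribution from outside the cylinder is therefore at most
$$\Big(\frac\kappa{2\pi}\Big)^{j/2}\frac{p_r}{\omega_{d-j}r^{d-j}}\;\omega_dr^d\le(2\kappa g)^{j/2}p_r .$$

Adding the two contributions, the conditional expectation $Q$ of $q(y_{j+1})$ satisfies
$$Q\le\big(1+(2\kappa g)^{j/2}\big)(1+1/g)^{j/2}e^{-dI(g)}.\tag{9}$$

Let $g_1=1/(4\kappa)$. For $g_1\le g\le1$, (9) gives $Q\le2(5\kappa)^{j/2}e^{-dI(g)}$. The same bound is trivial for $g>1$, where $I(g)=0$. Lemma 1(c) completes the proof in these two ranges.

For $g<g_1$, Lemma 1(b) gives $\varphi\ge3/4$ on $[g,g_1]$, so $e^{-dI(g)}\le e^{-dI(g_1)}(g/g_1)^{3d/8}$. Also $1+1/g\le5\kappa g_1/g$. Hence (9) gives
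$$Q\le2(5\kappa)^{j/2}e^{-dI(g_1)}(g/g_1)^{3d/8-j/2}.$$
Since $3d/8-j/2\ge d/4\ge\tau d/2$, Lemma 1(c) applied at $g_1$ completes the proof. ∎

**Lemma 3.** *If $m\le n^{-\epsilon}m^*$, then (6) holds.*

*Proof.* Let $h$ be the conditional density of $y_{j+1}$ given $y_1,\dots,y_j$, with $j<t$. Put $\psi=m|\mathcal B|h/n$ and $\eta_1=n^{-3\epsilon/4}$.

For $A=\{x\in\mathcal B:\psi(x)>\ell\}$, inequality (4) gives $\ell\,nu(A)\le\eta_1(nu(A))^\tau$. Thus $nu(A)\le(\eta_1/\ell)^p$.

Since $h$ is a mixture of Gaussian densities satisfying A2, and $|\mathcal B|=e^{O(d)}$, we have $\psi\le\ell_1$ for some $1\le\ell_1=e^{O(d)}$. With $\ell_0=\eta_1/n$,
$$n\int\psi^p\,du\le n\ell_0^p+\int_{\ell_0}^{\ell_1}p\ell^{p-1}(\eta_1/\ell)^p\,d\ell\le\eta_1\big(1+2\log(\ell_1/\ell_0)\big)=:H .$$
Here $H=O(d)\,\eta_1$, uniformly in $y_1,\dots,y_j$. The function $\Psi_l$ is a product of $l$ such conditional factors $\psi$. Integrating them from the last to the first gives (6). ∎
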